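\documentclass[doublecol]{epl2}
\usepackage{amssymb,amsfonts,amsmath}

\def\kbar{\bar{k}}
\def\fs{f^\star}
\def\Prob{\mathbb{P}}
\def\Bin{\mathrm{Bin}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}[1]{\noindent{\it #1.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Fragmentation of the Giant Component in Quorum Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{In quorum percolation the response of a network to a stimulus jumps, and the decay of the largest jump $g$ with the quorum $m$ is used to measure connectivity. We ask whether this decay is a law or a feature of the degree distributions that have been tried. For the random--graph model with a common quorum, we prove that it is a law. Whatever the in--degree distribution, raising $m$ can shrink, split or destroy a jump, but cannot create one or merge two. Hence $g(m)$ is nonincreasing, and a giant component that has vanished never returns. The lowest ignition threshold, divided by $m-1$, is nondecreasing. Conversely, every finite tree of splittings occurs, and in the limit of high connectivity every continuous nonincreasing curve $g$ that reaches zero is produced by a scale--free distribution. If the quorum differs between neurons, the giant component can reappear.}

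\begin{document}

\maketitle

Many collective systems are built of units that switch on once enough of their neighbors have done so. Cultured neurons are a rare case in which ``enough'' can be tuned: a synaptic blocker raises the number $m$ of inputs that a neuron needs in order to fire \cite{Breskin,Soriano}. Cohen \etal\ \cite{Cohen} described this experiment by {\it quorum percolation} (QP). As the stimulus grows the firing fraction jumps, and the largest jump $g(m)$ defines the giant $m$--connected component (GmCC). In their cultures, and in their model with a gaussian degree distribution $p_k$, the GmCC shrinks with $m$ and vanishes at a critical quorum $m_c$.

Must it shrink, and can it come back? The firing fraction obviously decreases with $m$. A jump, however, is a difference of two firing fractions, taken at a threshold $\fs$ that itself moves. A larger quorum also sharpens the response of a neuron in relative terms, and can resolve features of $p_k$ that a smaller quorum blurs. We shall see that the number of jumps can indeed grow with $m$.

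The rigorous results that we know of treat one quorum rule at a time. Amini \cite{Amini} derived the QP equation for directed configuration models. For the closely related bootstrap percolation, thresholds have been studied on Galton--Watson trees \cite{BGHJP} and, recently, for mixed quorums and growing degrees \cite{Rodionov}. Multiple discontinuities at a fixed quorum were found by Janson for the $k$--core \cite{Janson} and by Shapira on trees \cite{Shapira}; see also the phase diagrams in \cite{Baxter,Parisi}. The dependence of $g$ on $m$ has been examined numerically for gaussian $p_k$ \cite{Cohen,Renault}. We are not aware of a theorem that compares the jumps at different quorums for general $p_k$.

In this work we prove such a theorem, assuming only that the inputs are chosen at random and that all neurons share the quorum. When each jump is labeled by the range of collectivity that it sweeps, the jumps at $m+1$ are nested in those at $m$. They therefore form a family tree, along which sizes decrease and $\fs/(m-1)$ increases (Theorems 1 and 2). We then show that every finite tree occurs, although the usual degree distributions give no branching (Theorem 3), and that at high connectivity monotonicity is the only constraint on a continuous curve $g(m)$ that reaches zero (Theorem 4). Theorem 5 carries the law over to large finite networks.

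\section{Model}
A neuron has $K$ inputs, coming from randomly chosen neurons. The law $\Prob(K=k)=p_k$ on $\{0,1,2,\dots\}$ is arbitrary. If each input fires independently with probability $x$, the number $X$ of firing inputs equals $l$ with probability
\[
P_l(x)=\sum_k p_k\binom kl x^l(1-x)^{k-l}.
\]
The {\it collectivity} is $\Psi_m=\sum_{l\ge m}P_l$, and $x\Psi_m'=mP_m$. When a fraction $f$ of the neurons is excited externally, the firing fraction $\Phi(m,f)$ is the smallest root in $[0,1]$ of \cite{Cohen,Amini}
\begin{equation}
x=f+(1-f)\Psi_m(x). \label{fix}
\end{equation}
Let $s_m=\Prob(K\ge m)$. If $s_m=0$ then $\Phi=f$. Otherwise $\Psi_m$ maps $[0,1]$ continuously onto $[0,s_m]$, and is analytic with positive derivative on $(0,1)$.

Following \cite{Cohen} we solve (\ref{fix}) for the stimulus, and we also record its running maximum. For $0\le x<1$,
\[
f_m(x)=1-\frac{1-x}{1-\Psi_m(x)},\qquad M_m(x)=\max_{[0,x]}f_m .
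\]
Note that $f_m(0)=0$ and $f_m(x)\le x$. The response $\Phi(m,f)$ is the first point at which $f_m$ reaches $f$, or $1$ if there is none.

A {\it jump} with threshold $\fs\in[0,1)$ is a nonempty interval $(a,b)$ with $a=\Phi(m,\fs)$ and $b=\lim_{f\downarrow\fs}\Phi(m,f)$. Equivalently, it is a maximal open interval on which $M_m$ is constant, with value $\fs$. Its {\it window} is the interval $(\Psi_m(a),\Psi_m(b))$. Both $a$ and $b$ solve (\ref{fix}) at $\fs$, so the size of the jump is
\begin{equation}
b-a=(1-\fs)\,[\Psi_m(b)-\Psi_m(a)]. \label{size}
\end{equation}
We write $g(m)$ for the largest size, with $g(m)=0$ if there is no jump.

For finite networks we need a slight variant. Let $D_m=\{x:f_m(x)<M_m(x)\}$, and let $g_0(m)$ be the largest length of a component of this open set, or $0$ if the set is empty. Each component lies in a jump. Its ends solve (\ref{fix}) at the threshold of that jump, so (\ref{size}) applies to it too. Thus $g_0(m)\le g(m)$, with equality unless $f_m$ returns exactly to the level $\fs$ inside a jump.

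\section{Fragmentation}
Distinct jumps at the same quorum have disjoint windows. The main result relates the windows of consecutive quorums.

\stmt{Theorem 1}{For every $p_k$ and every $m\ge1$, the window of each jump at quorum $m+1$ is contained in the window of a unique jump at quorum $m$, its parent. If a parent has size $g$ and threshold $\fs$, and its children have sizes $g_i$ and thresholds $\fs_i$, then
\begin{equation}
\fs_i\ge\fs,\qquad \sum_i\frac{g_i}{1-\fs_i}\le\frac{g}{1-\fs}, \label{children}
\end{equation}
and hence $\sum_ig_i\le g$. Moreover
\[
g(m+1)\le g_0(m)\le g(m),
\]
and the first inequality is strict if $0<g(m+1)<1$.}

In particular there is a single critical quorum $m_c\in\{0,1,\dots,\infty\}$, such that $g(m)>0$ exactly when $m\le m_c$.

For the proof we may assume $s_{m+1}>0$. We raise the quorum gradually, by giving a random fraction $\theta\in[0,1]$ of the neurons the quorum $m+1$. (A different extension to real quorums was used in \cite{Renault}.) For $\mu=m+\theta$ put
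\[
\Psi_\mu=(1-\theta)\Psi_m+\theta\,\Psi_{m+1}.
\]
We take the collectivity $u\in[0,s_{m+1})$ as the independent variable. With $x_\mu$ the inverse function of $\Psi_\mu$, the stimulus becomes
\[
F_\mu(u)=1-\frac{1-x_\mu(u)}{1-u}.
\]

\stmt{Lemma 1}{For $m\le\mu<\nu\le m+1$, the ratio $(1-F_\nu(u))/(1-F_\mu(u))$ equals $1$ at $u=0$ and is strictly decreasing on $[0,s_{m+1})$.}

\pf{Proof} Since $\partial_\mu\Psi_\mu=-P_m$, implicit differentiation at fixed $u>0$ gives
\begin{equation}
\partial_\mu\log(1-F_\mu(u))=-\frac1{R_\mu(x_\mu(u))}, \label{flow}
\end{equation}
where $R_\mu=(1-x)\Psi_\mu'/P_m>0$. From $x\Psi_l'=lP_l$ and $(m+1)\binom{k}{m+1}=(k-m)\binom km$ we get
\begin{equation}
R_\mu(x)=(1-\theta)\,m\,\frac{1-x}{x}+\theta\,\lambda(x), \label{R}
\end{equation}
with
\[
\lambda(x)=\frac{\sum_k(k-m)\,p_k\binom km(1-x)^{k}}{\sum_kp_k\binom km(1-x)^{k}} .
\]
This is the mean number of silent inputs of a neuron that has exactly $m$ firing ones. Its derivative is
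\[
\lambda'(x)=-\frac{\mathrm{Var}(K\mid X=m)}{1-x}\le0 .
\]
So $R_\mu$ is strictly decreasing in $x$ for $\theta<1$, and the right side of (\ref{flow}) is strictly decreasing in $u$. Integrating from $\mu$ to $\nu$ proves the lemma for $u>0$, and continuity extends it to $u=0$.\done

In statistical language, the lemma says that the order statistics of $K$ independent unit exponentials increase with the rank in the dispersive order. For fixed $K$ this is known \cite{Khaledi}. What is needed here is that it survives an arbitrary randomization of $K$.

\medskip
\pf{Proof of Theorem 1} Take a jump $(a',b')$ at quorum $m+1$, with threshold $f'$ and window $(\alpha,\beta)$. For $\alpha<u<\beta$ we have $F_{m+1}(u)\le f'=F_{m+1}(\alpha)$. By Lemma 1, for $m\le\mu<m+1$,
\[
\frac{1-F_\mu(u)}{1-F_\mu(\alpha)}>\frac{1-F_{m+1}(u)}{1-F_{m+1}(\alpha)}\ge1,
\]
that is,
\begin{equation}
F_\mu(u)<F_\mu(\alpha)\qquad(\alpha<u<\beta). \label{below}
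\end{equation}
For $\mu=m$ this says that $x_m$ maps $(\alpha,\beta)$ into one component $I$ of $D_m$, and hence into one jump. This jump is the parent.

The two thresholds are $\fs=\max_{[0,\alpha]}F_m$ and $f'=\max_{[0,\alpha]}F_{m+1}$. Lemma 1 gives $F_m(u)<F_{m+1}(u)$ for $u>0$, so $\fs\le f'$, strictly if $f'>0$. The windows of the children are disjoint, and (\ref{size}) now yields (\ref{children}).

Applying (\ref{size}) to $I$ gives
\[
|I|\ge(1-\fs)(\beta-\alpha)\ge(1-f')(\beta-\alpha)=b'-a',
\]
with strict inequality if $f'>0$. If $f'=0$ and $b'<1$, then $a'=0$ and $\Psi_m(x)>\Psi_{m+1}(x)\ge x$ on $(0,b']$. Thus $f_m<0$ on $(0,b']$ and slightly beyond, and again $g_0(m)>b'-a'$. Taking for $(a',b')$ a largest jump completes the proof.\done

\section{Ignition Threshold}
The same interpolation shows that thresholds rise at a definite rate. For $m\le m_c$, let $\fs(m)$ be the infimum of the thresholds of the jumps at quorum $m$.

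\stmt{Theorem 2}{For every $p_k$ and every $m\ge2$, the threshold $f'$ of a jump at quorum $m+1$ and the threshold $\fs$ of its parent satisfy
\[
\frac{f'}{m}\ge\frac{\fs}{m-1}.
\]
Hence $\fs(m)/(m-1)$ is nondecreasing for $2\le m\le m_c$. For each such $m$ with $\fs(m)>0$,
\begin{equation}
m_c\le\frac{m-1}{\fs(m)}. \label{mc}
\end{equation}}

\pf{Proof} Assume $\fs>0$ and keep the notation above. Fix $u_0\in(\alpha,\beta)$ and put $\varphi(\mu)=\max_{[0,u_0]}F_\mu$. This function is nondecreasing, with $\varphi(m)=\fs$ and $\varphi(m+1)=f'$. The increment of a nondecreasing function is at least the integral of its derivative. It therefore suffices to prove
\begin{equation}
(\log\varphi)'(\mu)\ge\frac1{\mu-1} \label{rate}
\end{equation}
at each $\mu\in(m,m+1)$ where $\varphi$ is differentiable.

By $F_\mu(0)=0$ and (\ref{below}), the maximum is attained at an interior point $u$. Let $x=x_\mu(u)$. Since $\varphi(\nu)\ge F_\nu(u)$, with equality at $\nu=\mu$, equation (\ref{flow}) gives $\varphi'=(1-\varphi)/R_\mu(x)$. The function $y\mapsto\varphi+(1-\varphi)\Psi_\mu(y)-y$ has the local minimum $0$ at $x$, so
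\[
(1-\varphi)\Psi_\mu'(x)=1,\qquad\Psi_\mu''(x)\ge0 .
\]

We use these two conditions in turn. We have $\Psi_\mu\ge(1-\theta)P_m+P_{m+1}$, and both $m$ and $\theta(m+1)$ are at most $\mu$. Hence
\[
x\Psi_\mu'=(1-\theta)mP_m+\theta(m+1)P_{m+1}\le\mu\Psi_\mu .
\]
The first condition then gives $x-\varphi=(1-\varphi)\Psi_\mu(x)\ge x/\mu$, or
\begin{equation}
\varphi\le x\,\frac{\mu-1}{\mu}. \label{first}
\end{equation}
Next, $\Psi_\mu'=R_\mu P_m/(1-x)$ and $R_\mu$ decreases. The second condition thus forces
\[
0\le\Big(\log\frac{P_m}{1-x}\Big)'=\frac mx-\frac{\lambda-1}{1-x}.
\]
Inserting this bound on $\lambda$ in (\ref{R}) gives $R_\mu(x)\le m/x-m+\theta$. Using (\ref{first}) twice,
\begin{align*}
(\mu-1)(1-\varphi)-\varphi R_\mu&\ge\theta\,\frac{\mu-1}{\mu}+(1-2\theta)\varphi\\
&\ge(1-\theta)\varphi\ge0,
\end{align*}
which is (\ref{rate}).

Finally, let $l$ be an integer with $m\le l\le m_c$. A jump at quorum $l$ with positive threshold starts at an interior local maximum of $f_l$. The derivation of (\ref{first}), with $\theta=0$, shows that its threshold is at most $(l-1)/l$. Therefore $\fs(m)/(m-1)\le\fs(l)/(l-1)\le1/l$, which proves (\ref{mc}).\done

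Thus one response curve bounds the quorum at which the GmCC will disappear, with no knowledge of $p_k$. If the mean degree $\kbar$ is finite, then $\Psi_2'(x)\to0$ as $x\to0$ by dominated convergence. So $f_2$ increases near $0$, thresholds at $m=2$ are bounded away from zero, and $m_c$ is finite.

\section{Trees of Jumps}
Since $\Psi_1$ is concave, equation (\ref{fix}) with $m=1$ has one root for each $f>0$. So there is at most one jump at $m=1$. There is one if $\kbar>1$, because then $f_1<0$ near $0$. When jumps exist, Theorem 1 arranges them in a rooted tree whose $m$th level consists of the jumps at quorum $m$. We order siblings by their thresholds.

\stmt{Theorem 3}{(a) If the sequence $k(k-1)p_k$ is unimodal or monotone, there is exactly one jump for each $m\le m_c$. (b) Every finite rooted ordered tree is the tree of jumps of some $p_k$ with finite support.}

Part (a) covers all log--concave distributions and all pure power laws, with or without a lower cutoff. In particular it covers the gaussian, exponential, Poisson and power--law families tried in \cite{Cohen}. Both parts rest on a counting rule. For $m\ge2$ and $k\ge m-1$ put
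\[
d_k=(m-1)\,\Prob(K<k)-k(k-m)\,p_k .
\]

\stmt{Lemma 2}{If all $d_k$ vanish, there is one jump at quorum $m$. Otherwise the number of jumps is at most the number $r$ of maximal runs of negative terms in $(d_k)$, zeros being deleted.}

\pf{Proof} Direct differentiation gives
\begin{equation}
(1-\Psi_m)^2f_m'=1-\Psi_m-(1-x)\Psi_m'. \label{slope}
\end{equation}
We claim that the right side equals
\[
\frac{x^{m-1}}{m-1}\sum_{k\ge m-1}\binom{k-1}{m-2}\,d_k\,(1-x)^{k-m+1}.
\]
By linearity it is enough to check this for a constant $K$. The quantity $\binom{k-1}{m-2}x^{m-1}(1-x)^{k-m+1}$ is the probability that the $(m-1)$th success in independent trials occurs at trial $k$. Both expressions therefore equal $\sum_{l<m-1}P_l-(K-m)P_{m-1}$.

If all $d_k$ vanish then $f_m\equiv0$, and $(0,1)$ is the only jump. Otherwise $f_m$ is analytic and not constant, so every jump contains a whole component of the set $\{f_m'<0\}$. Two such components are separated by at least two zeros of $f_m'$, counted with multiplicity. Hence $r+1$ jumps require $2r$ zeros. They require $2r+1$ if the first nonzero $d_k$ is positive, since then $f_m'>0$ near $x=1$. By Descartes' rule for power series \cite{Polya}, applied in the variable $1-x$, the number of zeros in $(0,1)$ is at most the number of sign changes of $(d_k)$. This is at most $2r$ if the first nonzero term is positive, and at most $2r-1$ if it is negative.\done

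\pf{Proof of Theorem 3} (a) With $w_k=k(k-1)p_k$,
\[
d_{k+1}-d_k=\frac{k-m+1}{k}\,(w_k-w_{k+1}).
\]
So $(d_k)$ first falls and then rises, either phase possibly being absent, and $r\le1$. Apply Lemma 2 and Theorem 1.

(b) We use widely separated degree scales, as Janson did to produce many transitions of the $k$--core \cite{Janson}, together with the identity
\begin{equation}
\sum_{k\ge m}\frac{\Prob(\Bin(k,x)\ge m)}{k(k-1)}=\frac{x}{m-1}\qquad(m\ge2) \label{flat}
\end{equation}
of Bollob\'as \etal\ \cite{BGHJP}. (Its derivative is the normalization of the negative binomial law.)

Walk around the given tree, starting and ending at the root and visiting children from last to first. Let $c_1,\dots,c_N$ be the levels visited, the root having level $1$. The vertices of level $m$ correspond to the {\it $m$--runs}, the maximal runs of indices $j$ with $c_j\ge m$. The run of a child is contained in that of its parent. For a large integer $L$ put
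\[
p_k=\frac{c_j-1/2}{k(k-1)}\quad\text{for }L^j<k\le L^{j+1},\ 1\le j\le N,
\]
and give the remaining mass $1-O(1/L)$ to $k=0$. All constants below depend only on the tree. For large $L$ we have $\kbar>1$, so the root is present.

Let $2\le m\le1+\max_jc_j$. In the $j$th block of degrees $d_k=m-c_j-1/2+O(1/L)$, and outside the blocks $d_k>0$. By Lemma 2 there are at most as many jumps as $m$--runs. In particular there is none at $m=1+\max_jc_j$, and by Theorem 1 none beyond.

Let $y_j=L^{-j-1/2}$ and $I_j=[y_j/3,y_j]$. In (\ref{flat}) the terms with $k\le L^j$ add up to at most $L^jx^2/2$, and those with $k>L^{j+1}$ to at most $L^{-j-1}$. So, uniformly on $I_j$,
\begin{equation}
\frac{\Psi_m(x)}{x}=\frac{c_j-1/2}{m-1}+O(L^{-1/2}). \label{block}
\end{equation}
If $c_j\ge m$, then $f_m<0$ on $I_j$, and $I_j$ lies inside a jump. If $c_j<m$, then
\[
f_m(y_j)\ge\frac{y_j}{2m}>y_{j+1}\ge M_m(y_{j+1}),
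\]
so no jump contains $[y_{j+1},y_j]$. Intervals $I_j$ from different $m$--runs thus lie in different jumps. In view of the upper bound, there is exactly one jump for each $m$--run, and it contains all the $I_j$ of that run.

If $c_j\ge m+1$, then (\ref{block}) and $3(m-1)>m$ give $\Psi_m(y_j/3)<\Psi_{m+1}(y_j)<\Psi_m(y_j)$. The jumps that contain $I_j$ at quorums $m$ and $m+1$ have overlapping windows, so they are parent and child. Since $y_j$ decreases with $j$, siblings appear in the prescribed order.\done

\section{Transition Curves}
The jumps just constructed are small. We now turn to the macroscopic curve $g(m)$, which is the quantity fitted in \cite{Cohen}. Let $\gamma:[0,\infty)\to[0,1]$ be continuous, nonincreasing, and positive exactly on $[0,1)$. Let $q(u)=\sup\{t:\gamma(t)>u\}$, with $\sup\emptyset=0$. For $U$ uniform on $(0,1)$ define the in--degree
\begin{equation}
K=\lfloor L\,q(U)/U\rfloor. \label{twin}
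\end{equation}
Since $q(0+)=1$, this law is scale--free: $\Prob(K\ge k)\sim L/k$ as $k\to\infty$.

\stmt{Theorem 4}{For every such $\gamma$, the in--degree (\ref{twin}) gives
\[
\sup_{m\ge1}|g(m)-\gamma(m/L)|\to0\qquad(L\to\infty).
\]
The same holds for $\min(K,k_{\max})$ if $k_{\max}/L\to\infty$.}

\pf{Proof} For $y>0$ let $S(y)=\Prob(q(U)/U\ge y)$. The function $q(u)/u$ is strictly decreasing where it is positive. So $S$ is continuous, and $\{u:q(u)/u\ge y\}$ is an interval with ends $0$ and $S(y)$. If $u$ is in this interval and $c\ge1$, then $q(u/c)/(u/c)\ge cy$. Hence $yS(y)$ is nondecreasing.

Let $m/L\to t>0$. We have $\Psi_m(x)=\Prob(K\ge T)$, where $T$ is the number of trials of probability $x$ needed for $m$ successes. As $T/L\to t/x$ in probability,
\[
\Psi_m(x)\to\psi(x)=S(t/x),\qquad\psi(0)=0,
\]
with or without the cap $k_{\max}$. The convergence is uniform, because the functions are monotone and the limit is continuous. Also, $\psi(x)/x$ is nonincreasing.

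For the lower bound let $0<x<\gamma(t)$. Choose $t'>t$ with $\gamma(t')>x$, and then $u$ with $x<u<\min(\gamma(t'),xt'/t)$. Then $q(u)/u\ge t'/u>t/x$, so $\psi(x)\ge u>x$. Thus on any compact subinterval of $(0,\gamma(t))$ we eventually have $f_m<0$, and $\liminf g(m)\ge\gamma(t)$.

For the upper bound, suppose that along a subsequence the ends and the threshold of a jump converge to $a<b$ and $f$. Both $a$ and $b$ solve $x=f+(1-f)\psi(x)$. If $f>0$, then $a>0$ and $[f+(1-f)\psi(x)]/x$ is strictly decreasing, which is impossible. So $f=0$ and $S(t/b)=b$. For every $u<b$ this gives $q(u)\ge tu/b$, so $\gamma(t')>u$ for all $t'<tu/b$. Letting $u\uparrow b$ we obtain $\gamma(t)\ge b\ge b-a$.

Hence $g(m)\to\gamma(t)$. By Theorem 1, $g$ is nonincreasing, and by (\ref{size}), $g(1)\le\Prob(K\ge1)\le\gamma(0)$. Convergence on a fine finite grid of values $t\in(0,1]$ therefore implies uniform convergence.\done

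\section{Comparison of Finite Networks and Model}
Take $n$ neurons with independent in--degrees $K_i$ of law $p_k$. The source of each synapse is chosen uniformly and independently, repetitions being allowed. Neuron $i$ is excited externally once $f\ge U_i$, where the $U_i$ are independent and uniform on $(0,1)$. As $f$ grows, each newly excited neuron sets off an avalanche. Let $nG_n(m)$ be the size of the largest one.

\stmt{Theorem 5}{Fix $p_k$, $m\ge1$ and $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$,
\[
g_0(m)-\varepsilon\le G_n(m)\le g(m)+\varepsilon .
\]
If $0<g(m+1)<1$, then $\Prob\big(G_n(m+1)<G_n(m)\big)\to1$.}

\pf{Proof} We adapt the standard one--vertex--at--a--time exploration \cite{Scalia,JLTV}. There are $n$ steps. At each step, if all firing neurons have been processed, we first raise $f$ until another one is excited. We then process one firing neuron: we reveal the synapses that it feeds, and fire the neurons that have reached the quorum.

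Given the past and all $K_i$ and $U_i$, the sources of the unrevealed synapses are independent and uniform among the unprocessed neurons. So the steps at which the synapses are revealed are independent, uniform on $\{1,\dots,n\}$, and independent of the $K_i$ and $U_i$. Let $\sigma_i$ be the step at which neuron $i$ receives its $m$th input, with $\sigma_i=\infty$ if $K_i<m$. The pairs $(U_i,\sigma_i)$ are independent, and $\Prob(\sigma_i\le s)=\Psi_m(s/n)$. Put
\[
A(s,f)=\#\{i:U_i\le f\text{ or }\sigma_i\le s\}.
\]
By the law of large numbers and monotonicity in both variables,
\[
\sup_{s,f}\big|A(s,f)/n-f-(1-f)\Psi_m(s/n)\big|\to0
\]
in probability. For $s<n$ let $\phi_s=\min\{f\ge0:A(s,f)>s\}$. It follows that $\phi_s-\max(f_m(s/n),0)\to0$ in probability, uniformly for $s/n$ in compact subsets of $[0,1)$.

The stimulus during step $s+1$ is $\max_{r\le s}\phi_r$. Avalanches therefore start exactly at the strict records of $(\phi_s)$, and their sizes are the gaps into which the record times cut $[0,n]$.

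With probability tending to $1$, no record has $s/n$ in a given compact subinterval of $D_m$. Indeed, on such an interval either $\max(f_m,0)<M_m$, or else $M_m=0$ and $f_m<0$, in which case $A(s,0)>s$ and $\phi_s=0$. This gives the lower bound.

A fixed interval $[x_1,x_2]\subset[0,1)$ longer than $g(m)$ has $M_m(x_2)>M_m(x_1)$, so it contains a record with probability tending to $1$. We can choose finitely many such intervals so that every subinterval of $[0,1]$ of length $g(m)+\varepsilon$ has one of them in its interior. This gives the upper bound. The last assertion follows from $g(m+1)<g_0(m)$.\done

\section{Discussion}
The decay of the GmCC reported in \cite{Cohen} owes nothing to the gaussian shape of $p_k$. It does depend on the quorum being common to all neurons. Disordered quorums were studied in \cite{Monceau}, and the following example shows that they can make the GmCC reappear.

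Let $p_{30L}=1/20$, $p_{60L}=1/40$ and $p_0=37/40$. Give each neuron the quorum $m+\xi$, where $\xi$ is independent of $K$ and uniform on the set $B$ of integers in $[0,L)\cup[5L,6L)$. The collectivity $\Psi$ is the average of $\Psi_{m+\xi}$, and
\[
\Psi'(x)=\frac34\sum_{k=30L,\,60L}\Prob\big(\Bin(k-1,x)+1-m\in B\big).
\]
Take $m=2L$ and let $L\to\infty$. By Chebyshev's inequality the two probabilities tend uniformly to $0$ when $60x$ stays away from $[4,6]\cup[14,16]$ and from $[2,3]\cup[7,8]$, respectively. These sets are disjoint, so $\Psi'\le3/4+o(1)<37/40\le1-\Psi$. By (\ref{slope}) there is no jump. For $m=5L$, both probabilities tend to $1$ locally uniformly on $10<60x<11$. There $(1-x)\Psi'\to\frac32(1-x)>1$, so there is a jump of size at least $1/60-o(1)$.

Theorems 1 and 2 thus offer tests of the model that need no fitting. The ends of a window are the values of $(\Phi-f)/(1-f)$ just below and just above a jump, and these can be measured. A window that widens as the blocker is added, or a fall of $\fs/(m-1)$, cannot be repaired by any choice of $p_k$. It would point to an ingredient outside the model, such as unequal quorums or the metric structure of the culture \cite{Tlusty}. We stress that the nesting concerns windows, and not the sets of neurons that take part in the jumps.

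Theorem 4 limits what a fit can establish. At high connectivity and fixed resolution, any continuous decay of $g(m)$ to zero is matched by a scale--free network, and changing $k_{\max}$ changes its mean degree by an arbitrarily large factor. So $g(m)$ alone determines neither the shape of $p_k$ nor $\kbar$. This does not contradict the gaussian description in \cite{Cohen}, which also relied on cluster sizes \cite{Breskin}. The proof shows, moreover, that the macroscopic jump of the scale--free network has $\fs\to0$, whereas the cultures ignite at a finite stimulus. The threshold $\fs(m)$ therefore carries information that $g(m)$ lacks, and the two should be fitted together.

\end{document}
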